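\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\RR{{\mathbb{R}}}
\def\one{{\mathbf{1}}}
\def\pmin{{p_{\min}}}

\title[How to cut a cake for many players]{How to cut a cake for many players:\\ a threshold for the Gram matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a hyper envy-free division of a cake, each player prescribes the values of all the pieces, within some margin around their nominal sizes. We study the relative margin that can be guaranteed to $n$ players when all the eigenvalues of the Gram matrix of their measures are at least a fixed number $\lambda>0$.\\
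We show that there is a threshold at $\lambda=1/2$. Above it, the guaranteed margin tends to $2\lambda-1$. At the threshold, it is equivalent to $\log\log n/\log n$. Below it, it is equal to $n^{-\alpha(\lambda)}$ up to factors depending only on $\lambda$, for an explicit exponent $0<\alpha(\lambda)<1/2$.\\
The same estimates determine how large the infinity norm of the inverse of a symmetric stochastic matrix with eigenvalues at least $\lambda$ can be.
\end{abstract}

\maketitle

\section*{Introduction}

Let $X$ be a measurable space, thought of as a cake to be shared among $n\geq 2$ players. The tastes of player $i$ are described by a non-atomic probability measure $\mu_i$ on $X$. A division is a measurable partition $X=\sqcup_{j=1}^n X_j$, in which player $j$ receives $X_j$. Here are three classical requirements, each one stronger than the one before, see e.g. \cite{RW}:
\begin{itemize}
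\item the division is proportional if $\mu_i(X_i)\geq 1/n$ for all $i$;
\item it is envy-free if $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$;
\item it is super envy-free if $\mu_i(X_i)>1/n>\mu_i(X_j)$ for all $i\neq j$.
\end{itemize}
Barbanel proved that the last requirement can be met exactly when the measures are linearly independent \cite{Barb}, and Webb gave an algorithm for it \cite{Webb}. In \cite{Bara}, Barbanel went further and let each player choose the value of every piece. The name of this notion is due to Ch\`eze and Amodei \cite{CA}.

\begin{Def}
Let $p=(p_1,\ldots,p_n)$ have positive coordinates with sum $1$, and let $K=(k_{ij})$ be a real $n\times n$ matrix whose rows have sum $0$. A division is \emph{hyper envy-free} for $K$ and $p$, with parameter $\delta>0$, if
$$\mu_i(X_j)=p_j+\delta k_{ij}\quad\textrm{for all } i,j.$$
\end{Def}

For independent measures such a division exists as soon as $\delta$ is small enough \cite{Bara}. Ch\`eze and Amodei made this quantitative by means of the Gram matrix
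$$G=\Big(\int_X f_if_j\,d\mu\Big),\quad\textrm{where }\mu=\mu_1+\cdots+\mu_n\textrm{ and }f_i=\frac{d\mu_i}{d\mu}.$$
The smallest eigenvalue of $G$ is its distance to the singular matrices in the spectral norm. It is $0$ for dependent measures and $1$ for mutually singular measures. We compare it with the following quantity, where $\pmin=\min_j p_j$.

\begin{Def}
Let $\mathcal K_n$ be the set of $n\times n$ matrices with coefficients in $[-1,1]$ whose rows have sum $0$. The \emph{margin} of $\mu_1,\ldots,\mu_n$ at $p$ is the supremum of the $t\geq0$ such that, for every $K\in\mathcal K_n$, some division satisfies $\mu_i(X_j)=p_j+t\,\pmin k_{ij}$ for all $i,j$.\\
For $0<\lambda\leq1$, the \emph{guaranteed margin} $\Delta_n(\lambda,p)$ is the infimum of the margin over all cakes with $n$ players whose Gram matrix has no eigenvalue smaller than $\lambda$.
\end{Def}

The margin is at most $1$, since the values $\mu_i(X_j)$ are nonnegative. For equal shares, a margin larger than $t$ has a simple consequence. Each player may write down any $n$ numbers between $(1-t)/n$ and $(1+t)/n$ with sum $1$, and one division grants all these wishes.

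With the spectral norm, \cite[Corollary 15]{CA} reads $\Delta_n(\lambda,p)\geq\lambda/n$. Combining \cite[Theorem 14]{CA} with the usual comparison of matrix norms gives $\lambda/\sqrt n$. Both bounds tend to $0$, even for measures which stay far from being dependent. This suggests the following question:\\

\emph{If the Gram matrix stays at a fixed distance from the singular matrices, can the number of players alone destroy the margin? If so, at what rate?}\\

The answer depends on the position of $\lambda$ with respect to $1/2$. In Theorem \ref{thm:main} we prove the following estimates, uniformly in $p$.
\begin{itemize}
\item If $\lambda>1/2$, then $\Delta_n(\lambda,p)\geq 2\lambda-1$, and $\Delta_n(\lambda,p)\to2\lambda-1$ as $n\to\infty$.
\item If $\lambda=1/2$, then $\Delta_n(\lambda,p)\sim\log\log n/\log n$.
\item If $0<\lambda<1/2$, then for all $n\geq 2$
$$\frac{\lambda\alpha}{64}\,n^{-\alpha}\leq\Delta_n(\lambda,p)\leq16\,n^{-\alpha},$$
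where $\alpha=\alpha(\lambda)$ is the unique number in $(0,1/2)$ such that
$$(\star)\qquad\max_{y\geq0}\frac{\sinh\big((1-2\alpha)y\big)}{\cosh y}=\sqrt{\frac{\lambda}{1-\lambda}}.$$
\end{itemize}
For example $\alpha(1/9)=1/4$. We also give an equivalent of $\Delta_n(\lambda,p)$ in a window of width $\log\log n/\log n$ around $1/2$. All the lower bounds are reached by the construction of Ch\`eze and Amodei. Thus, for fixed $\lambda$, no other way of cutting the cake improves on this construction in the worst case by more than a constant factor.\\

The lower bounds come from estimates of $\|G^{-1}\|_\infty$. In cake cutting, the spectral estimates that we know of bound the coefficients of an inverse one at a time: see \cite{CA} for the Gram matrix and \cite{Cheze} for the matrix used in Webb's algorithm. When $\lambda>1/2$ the matrix $G$ is diagonally dominant, and the inequality $\|G^{-1}\|_\infty\leq1/(2\lambda-1)$ is a case of the classical bound of Ahlberg, Nilson and Varah \cite{AN,Varah}; see also \cite{HLW}. In this range, only the optimality is new.

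The end of diagonal dominance need not be a threshold. Nikolski \cite{Nik} asked the analogous question for convolution: does a lower bound $\sqrt\lambda$ on the modulus of the Fourier transform of a measure of norm $1$ control the norm of its inverse? He obtained the same bound $1/(2\lambda-1)$ for $\lambda>1/2$, and Ohrysko \cite{Ohr} recently proved that a bound independent of the Abelian group persists for all $\lambda>1/4$. Our result shows that there is no such extension for general cakes.

Two known ideas are used in the proofs. The first is an inequality of Liskevich and Semenov \cite{LS}, which compares the $L^q$ and $L^2$ energies of a symmetric Markov generator, with the constant
$$\kappa_q=\sup_{0<x<1}\frac{(1+x^{1/q})(1+x^{1-1/q})}{(1+\sqrt x)^2}.$$
Equation $(\star)$ is another way to write $(1-\lambda)\kappa_q=1$ for $q=1/(1-\alpha)$. Applied to $I-G$, their inequality leads to every exponent larger than $\alpha$. We prove a truncated version, with a remainder, which reaches $\alpha$ itself. The second idea is that on a tree the $\ell^q$ spectrum of an averaging operator depends on $q$, see e.g. \cite{FP}. Our difficult cakes are built on this phenomenon. The only result that we use without proof is the theorem of Dvoretzky, Wald and Wolfowitz.\\

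The article is organized as follows. Section \ref{sec:toolbox} collects the tools and reduces the lower bounds to linear algebra. In Section \ref{sec:existence} we bound $\|G^{-1}\|_\infty$, first above and near the threshold, then below it. In Section \ref{sec:optimal} we build cakes with piecewise constant densities on which these bounds are attained, and we deduce the estimates stated above.

\section{The toolbox}\label{sec:toolbox}

We write $\one=(1,\ldots,1)^T$ and $e_1=(1,0,\ldots,0)^T$, and $P$ is the matrix whose rows are all equal to $p$. A matrix is \emph{stochastic} if its coefficients are nonnegative and its rows have sum $1$. The Euclidean norm of a vector is $\|x\|$, and $\|(m_{ij})\|_\infty=\max_i\sum_j|m_{ij}|$.

\begin{Def}
The \emph{sharing matrix} of a division is the matrix $\big(\mu_i(X_j)\big)$.
\end{Def}

\begin{Thm}[Dvoretzky, Wald, Wolfowitz \cite{DWW}]\label{thm:DWW}
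Let $\mu_1,\ldots,\mu_n$ be non-atomic probability measures, and let $\eta_1,\ldots,\eta_n$ be nonnegative measurable functions with sum $1$. Then $\big(\int_X\eta_j\,d\mu_i\big)$ is the sharing matrix of a division.
\end{Thm}

The densities $f_i$ can be chosen nonnegative with sum $1$. Hence $G$ is symmetric and stochastic. Moreover
\begin{equation}\label{eq:quad}
x^TGx=\int_X\Big(\sum_i x_if_i\Big)^2d\mu .
\end{equation}
The next lemma is the invertible case of \cite[Theorem 14]{CA}. We include its short proof.

\begin{Lem}[Ch\`eze, Amodei]\label{lem:CA}
Suppose that $G$ is invertible. Let $K\in\mathcal K_n$ and $\delta\geq0$ satisfy $\delta\max_{ij}|(G^{-1}K)_{ij}|\leq\pmin$. Then $P+\delta K$ is a sharing matrix. In particular the margin is at least $1/\|G^{-1}\|_\infty$.
\end{Lem}

\begin{proof}
The matrix $S=(s_{ij})=P+\delta G^{-1}K$ is stochastic. Thus the functions $\eta_j=\sum_l f_ls_{lj}$ are nonnegative with sum $1$. Since $GP=P$, we have $\big(\int_X\eta_j\,d\mu_i\big)=GS=P+\delta K$, and Theorem \ref{thm:DWW} applies. Finally $|(G^{-1}K)_{ij}|\leq\|G^{-1}\|_\infty$ for $K\in\mathcal K_n$.
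\end{proof}

\begin{Def}
For $0<\lambda\leq1$, let $\mathcal G_n(\lambda)$ be the set of symmetric stochastic $n\times n$ matrices whose eigenvalues are all at least $\lambda$. We set
$$\Gamma_n(\lambda)=\sup_{G\in\mathcal G_n(\lambda)}\|G^{-1}\|_\infty .$$
\end{Def}

\begin{Cor}\label{cor:reduction}
We have $\Delta_n(\lambda,p)\geq1/\Gamma_n(\lambda)$.
\end{Cor}

The matrix $G^{-1}$ is symmetric, and $\mathcal G_n(\lambda)$ is stable under renumbering of the indices. In order to bound $\Gamma_n(\lambda)$ it is therefore enough to bound the $\ell^1$ norm of $G^{-1}e_1$. We will use the fact that $G-\lambda I$ is positive in two different senses.

\begin{Lem}\label{lem:Q}
Let $G\in\mathcal G_n(\lambda)$ and $Q=(q_{ij})=G-\lambda I$. Then:
\begin{enumerate}
\item The coefficients of $Q$ are nonnegative and its rows have sum $1-\lambda$.
\item $Q$ is positive semidefinite, and $\|Qx\|^2\leq(1-\lambda)\,x^TQx$ for all $x$.
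\item $\frac12\sum_{i,j}q_{ij}(x_i-x_j)(y_i-y_j)=(1-\lambda)\,x^Ty-x^TQy$ for all $x,y$.
\item The coefficients of $G^{-1}$ have absolute value at most $1/\lambda$.
\end{enumerate}
\end{Lem}

\begin{proof}
As $G$ is stochastic, its eigenvalues lie in $[\lambda,1]$, and those of $Q$ lie in $[0,1-\lambda]$. This gives (2) and (4). It also gives $q_{ii}\geq0$, hence (1). For (3), expand the left-hand side and use (1) and the symmetry of $Q$.
\end{proof}

The last tool concerns the exponent.

\begin{Lem}\label{lem:alpha}
For $0<\lambda<1/2$, equation $(\star)$ has a unique solution $\alpha(\lambda)\in(0,1/2)$. The function $\alpha$ decreases continuously from $1/2$ to $0$. If $\beta=1-2\alpha(\lambda)$ and $\rho=\lambda/(1-\lambda)$, then for all $\xi,\zeta>0$
\begin{equation}\label{eq:twopoint}
\xi\zeta\,\Big(\cosh\big(\beta\log(\xi/\zeta)\big)-1\Big)\leq\frac\rho2\,(\xi+\zeta)^2 .
\end{equation}
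\end{Lem}

\begin{proof}
For $0<\beta<1$, the function $\sinh(\beta y)/\cosh y$ vanishes at $0$ and at infinity. Thus its maximum $M(\beta)$ is attained at some $y>0$, and $M$ is strictly increasing. It is a supremum of convex functions of $\beta$, hence it is continuous on $(0,1)$. From $\sinh(\beta y)\leq\beta\sinh y$ we get $M(\beta)\leq\beta$, and $\lim_{\beta\to1}M(\beta)\geq\tanh y$ for every $y$. So $M$ is an increasing bijection of $(0,1)$ onto itself. This proves the first two claims.

Now set $y=\frac12|\log(\xi/\zeta)|$. The left-hand side of \eqref{eq:twopoint} is $2\xi\zeta\sinh^2(\beta y)$ and the right-hand side is $2\rho\,\xi\zeta\cosh^2y$. We conclude with $M(\beta)^2=\rho$.
\end{proof}

\section{Existence of hyper envy-free divisions with a large margin}\label{sec:existence}

In this section $G$ is any matrix of $\mathcal G_n(\lambda)$, and $Q=G-\lambda I$.

\subsection{Above and near the threshold}

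We set $\tau=2\lambda-1$.

\begin{Lem}\label{lem:two}
Let $a=G^{-1}e_1$, $u_i=|a_i|$ and $A=\sum_iu_i$. Then
\begin{equation}\label{eq:short}
\tau A+\sum_{i,j}q_{ij}\sqrt{u_iu_j}\leq1 ,
\end{equation}
and for all nonnegative numbers $w_1,\ldots,w_n$
\begin{equation}\label{eq:flux}
\tau\sum_iu_iw_i+\frac12\sum_{i,j}q_{ij}(u_i-u_j)(w_i-w_j)\leq w_1 .
\end{equation}
\end{Lem}

\begin{proof}
Write $a_i=\sigma_iu_i$ with $\sigma_i=\pm1$. Since $\sum_{i,j}q_{ij}u_j=(1-\lambda)A$ and $Q$ is symmetric,
\begin{align*}
1\geq\sigma^TGa&=\lambda A+\sum_{i,j}q_{ij}\sigma_i\sigma_ju_j
=\tau A+\sum_{i,j}q_{ij}(1+\sigma_i\sigma_j)\frac{u_i+u_j}2\\
&\geq\tau A+\sum_{i,j}q_{ij}\sqrt{u_iu_j}+\sum_{i,j}q_{ij}(\sigma_i\sqrt{u_i})(\sigma_j\sqrt{u_j}).
\end{align*}
The last sum is nonnegative because $Q$ is positive semidefinite. This proves \eqref{eq:short}. Next,
$$w_1\geq\sum_i\sigma_iw_i(Ga)_i\geq\lambda\,u^Tw-u^TQw .$$
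By Lemma \ref{lem:Q}(3), the last expression is the left-hand side of \eqref{eq:flux}.
\end{proof}

Inequality \eqref{eq:short} contains the classical bound of \cite{AN,Varah} for our matrices.

\begin{Cor}\label{cor:above}
If $\lambda>1/2$, then $\Gamma_n(\lambda)\leq1/(2\lambda-1)$.
\end{Cor}

When $\tau$ is close to $0$, inequality \eqref{eq:short} limits the weight of the pairs $(i,j)$ for which $u_i$ and $u_j$ are comparable. Inequality \eqref{eq:flux}, with $w_i$ a function of $\log u_i$, limits the weight of the other pairs. Together they give the following result. Here and below
$$L=\frac{\log n}{\log\log n},\qquad\Phi(s)=\int_0^1e^{-sx}\,dx ,$$
so that $\Phi(0)=1$ and $\Phi(s)=(1-e^{-s})/s$ for $s\neq0$.

\begin{Thm}\label{thm:window}
Fix $s\in\RR$ and let $\lambda=\frac12(1+s/L)$. Then, as $n\to\infty$,
$$\Gamma_n(\lambda)\leq(1+o(1))\,\Phi(s)\,L .$$
\end{Thm}

\begin{proof}
We keep the notation of Lemma \ref{lem:two}, with $\tau=s/L$. We take $n$ large in terms of $s$, and all the $o(\cdot)$ are uniform in $G$. Set
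$$v_i=u_i+\frac1n,\qquad z_i=\frac{\log(nv_i)}{\log\log n},\qquad w_i=\int_0^{z_i}e^{-\tau x}\,dx,\qquad w_i'=e^{-\tau z_i}.$$
Then $\tau w_i+w_i'=1$. By Lemma \ref{lem:Q}(4) we have $u_i\leq1/\lambda\leq3$, thus $0\leq z_i\leq L+1$. With $C=e^{2|s|}$ this gives, for all $i,j$,
$$w_i'\leq C,\qquad w_j'\leq Cw_i',\qquad 0\leq w_i\leq\Phi(s)L+C .$$
We also set
$$E=\frac{L}{\log\log n},\qquad h=\frac{2\log E}{\log\log n},\qquad1-\varepsilon=\frac h2\,e^{-|\tau|h}\,\frac{1-E^{-2}}{1+CE^{-2}} .$$
We have $E\to\infty$, $0<h\leq2$ and $h\to2$. Hence $0\leq\varepsilon\leq1$ and $\varepsilon\to0$.

We claim that for all $i,j$
\begin{equation}\label{eq:pair}
\frac12(u_i-u_j)(w_i-w_j)\geq(1-\varepsilon)(u_iw_i'+u_jw_j')-2CE\sqrt{v_iv_j}.
\end{equation}
By symmetry we may suppose $u_i\geq u_j$. The left-hand side is nonnegative.

If $v_i\leq E^2v_j$, then $u_i+u_j\leq2v_i\leq2E\sqrt{v_iv_j}$. So the right-hand side is at most $0$.

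If $v_i>E^2v_j$, then $u_j\leq E^{-2}u_i$ and $z_i-z_j>h$. Therefore
$$u_i-u_j\geq(1-E^{-2})u_i,\qquad w_i-w_j\geq\int_{z_i-h}^{z_i}e^{-\tau x}\,dx\geq he^{-|\tau|h}w_i',$$
while $u_iw_i'+u_jw_j'\leq(1+CE^{-2})u_iw_i'$. This proves \eqref{eq:pair}.

Now let $\xi=(\sqrt{u_1},\ldots,\sqrt{u_n})^T$ and $\zeta=n^{-1/2}\,\one$, so that $\sqrt{v_i}\leq\xi_i+\zeta_i$. By Lemma \ref{lem:Q} and \eqref{eq:short},
$$\sum_{i,j}q_{ij}\sqrt{v_iv_j}\leq(\xi+\zeta)^TQ(\xi+\zeta)\leq2\,\xi^TQ\xi+2\,\zeta^TQ\zeta\leq4+2|\tau|A .$$
We multiply \eqref{eq:pair} by $q_{ij}$, sum over $i,j$, and use \eqref{eq:flux}. As $2(1-\lambda)=1-\tau$, we get
$$w_1\geq\tau\sum_iu_iw_i+(1-\varepsilon)(1-\tau)\sum_iu_iw_i'-2CE\,(4+2|\tau|A).$$
Since $\tau w_i+w_i'=1$ and $\sum_iu_iw_i'\leq CA$, the first two terms on the right add up to $(1+o(1))A$. Furthermore $E=o(L)$ and $E|\tau|=o(1)$. Thus
$$(1-o(1))\,A\leq w_1+o(L)\leq\Phi(s)L+o(L),$$
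and the theorem follows.
\end{proof}

\subsection{Below the threshold}

Here $0<\lambda<1/2$. We take $\alpha$, $\beta$ and $\rho$ as in Lemma \ref{lem:alpha}, and we set $\gamma=\alpha/(1-\alpha)$. Then $0<\gamma<1$ and $\beta=(1-\gamma)/(1+\gamma)$.

The inequality of Liskevich and Semenov shows that the scalar product of $Ga$ with the vector $(\operatorname{sign}(a_i)|a_i|^{\gamma})_i$ is nonnegative. In the next lemma we make this test vector linear on the small coordinates of $a$, and we gain a term which controls these coordinates.

\begin{Lem}\label{lem:trunc}
Let $a\in\RR^n$, $t>0$ and $\varphi_i=a_i\max(|a_i|,t)^{\gamma-1}$. Then
$$\varphi^TGa\geq\frac\lambda8\,t^{\gamma-1}\sum_{i:\,|a_i|\leq t/8}a_i^2 .$$
\end{Lem}

\begin{proof}
Set $J=\{i:|a_i|\leq t/8\}$ and
$$T=t^{(1+\gamma)/2},\qquad B_i=\max(|a_i|,t)^{(1+\gamma)/2},\qquad b_i=a_iB_i^{-\beta}.$$
If $|a_i|\geq t$ then $|b_i|=B_i$, and if $|a_i|\leq t$ then $b_i=Ta_i/t$. Hence $B_i=\max(|b_i|,T)$. For $i\in J$ we have $|b_i|\leq T/8$ and $b_i^2=t^{\gamma-1}a_i^2$.

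We have $a_i=b_iB_i^{\beta}$ and $\varphi_i=b_iB_i^{-\beta}$. Let $c_{ij}=\cosh\big(\beta\log(B_i/B_j)\big)-1\geq0$. By the symmetry of $Q$,
$$\varphi^TGa=\lambda\|b\|^2+b^TQb+\sum_{i,j}q_{ij}b_ib_jc_{ij}.$$
Lemma \ref{lem:Q}(3) gives $\lambda\|b\|^2=\rho\,b^TQb+\frac\rho2\sum_{i,j}q_{ij}(b_i-b_j)^2$. Therefore
\begin{equation}\label{eq:identity}
\varphi^TGa=(1+\rho)\,b^TQb+\sum_{i,j}q_{ij}R_{ij},\quad\textrm{where }R_{ij}=\frac\rho2(b_i-b_j)^2+b_ib_jc_{ij}.
\end{equation}

We claim that
\begin{equation}\label{eq:R}
R_{ij}\geq0\ \textrm{ for all }i,j,\qquad R_{ij}\geq\frac\rho4(b_i-b_j)^2\ \textrm{ if }i\in J .
\end{equation}
Both inequalities are clear if $b_ib_j\geq0$ or $c_{ij}=0$. Suppose that $b_ib_j<0$ and $c_{ij}>0$, so that $(b_i-b_j)^2=(|b_i|+|b_j|)^2$. The function $x\mapsto\max(x,\log T)$ is $1$-Lipschitz, thus $|\log(B_i/B_j)|\leq\big|\log|b_i/b_j|\big|$. Then \eqref{eq:twopoint}, applied to $|b_i|$ and $|b_j|$, gives $R_{ij}\geq0$.\\
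If moreover $i\in J$, then $B_i=T$, and $c_{ij}>0$ forces $B_j=|b_j|>T$. Now \eqref{eq:twopoint}, applied to $T$ and $|b_j|$, gives
$$|b_ib_j|\,c_{ij}\leq\frac18\,T|b_j|\,c_{ij}\leq\frac\rho{16}(T+|b_j|)^2\leq\frac\rho4\,b_j^2\leq\frac\rho4(b_i-b_j)^2 .$$
This proves \eqref{eq:R}.

Finally, for each $i$ we have $(1-\lambda)b_i=(Qb)_i+\sum_jq_{ij}(b_i-b_j)$. By the Cauchy--Schwarz inequality,
$$(1-\lambda)^2b_i^2\leq2(Qb)_i^2+2(1-\lambda)\sum_jq_{ij}(b_i-b_j)^2 .$$
We sum over $i\in J$, use Lemma \ref{lem:Q}(2), and divide by $1-\lambda$. With \eqref{eq:identity} and \eqref{eq:R} we obtain
$$(1-\lambda)\sum_{i\in J}b_i^2\leq2\,b^TQb+2\sum_{i\in J}\sum_jq_{ij}(b_i-b_j)^2\leq\frac8\rho\,\varphi^TGa .$$
As $\rho(1-\lambda)=\lambda$, this is the stated inequality.
\end{proof}

\begin{Thm}\label{thm:below}
Let $0<\lambda<1/2$, $\alpha=\alpha(\lambda)$, $G\in\mathcal G_n(\lambda)$ and $1\leq d\leq n$. The absolute values of any $d$ coefficients of a row or of a column of $G^{-1}$ have sum at most $64\,d^{\alpha}/(\lambda\alpha)$. In particular
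$$\Gamma_n(\lambda)\leq\frac{64}{\lambda\alpha}\,n^{\alpha}.$$
\end{Thm}

\begin{proof}
It is enough to consider the first column. We apply Lemma \ref{lem:trunc} to $a=\lambda G^{-1}e_1$. By Lemma \ref{lem:Q}(4) we have $|a_1|\leq1$, thus $\varphi^TGa=\lambda\varphi_1\leq\lambda|a_1|^\gamma\leq\lambda$. Taking $t=8x$, we get for all $x>0$
$$F(x):=\sum_{i:\,|a_i|\leq x}a_i^2\leq8\,(8x)^{1-\gamma}\leq64\,x^{1-\gamma}.$$
Let $x_0=d^{\alpha-1}$. For $a_i\neq0$ we have $|a_i|=a_i^2\int_{|a_i|}^\infty x^{-2}dx$, hence
$$\sum_{i:\,|a_i|>x_0}|a_i|\leq\int_{x_0}^\infty\frac{F(x)}{x^2}\,dx\leq\frac{64}\gamma\,x_0^{-\gamma}=\frac{64}\gamma\,d^\alpha .$$
Among $d$ given coefficients of $a$, those with $|a_i|\leq x_0$ contribute at most $d\cdot x_0=d^\alpha$. We conclude with $1+64/\gamma=64/\alpha-63\leq64/\alpha$.
\end{proof}

With Lemma \ref{lem:CA} we obtain a bound in which $n$ is replaced by the number of players who have a wish about a given piece.

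\begin{Cor}\label{cor:sparse}
Suppose that the eigenvalues of the Gram matrix are at least $\lambda\in(0,1/2)$, and that each column of $K\in\mathcal K_n$ has at most $d$ nonzero coefficients. Then a hyper envy-free division for $K$ and $p$ exists for every parameter
$$0<\delta\leq\frac{\lambda\,\alpha(\lambda)}{64}\,d^{-\alpha(\lambda)}\,\pmin .$$
\end{Cor}

\section{Optimality of the bounds}\label{sec:optimal}

We now bound the margin from above. The obstruction will apply to all measurable divisions, and not only to those given by Lemma \ref{lem:CA}.

\subsection{How to build a difficult cake}

We fix two real numbers $D\geq4$ and $0<r<\sqrt D$, and we set
$$m=\Big\lfloor\frac{\log(n/2)}{\log D}\Big\rfloor,\qquad n_0=1,\qquad n_l=\lceil Dn_{l-1}\rceil\quad(1\leq l\leq m).$$
By induction $n_l\leq1+D+\cdots+D^l\leq\frac43D^l$. Thus $n_0+\cdots+n_m\leq\frac{16}9D^m\leq n$, and we can choose disjoint sets of players $V_0,\ldots,V_m$ with $|V_l|=n_l$. We call them \emph{levels}.

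We cut $X=[0,1]$ into $n$ intervals $Y_1,\ldots,Y_n$ of equal length. Let $\nu_i$ be the uniform probability measure on $Y_i$, and let $\bar\nu_l$ be the average of the $\nu_i$ over $i\in V_l$.

\begin{Def}
The cake $\mathcal C(n,r,D)$ is given by the measures
$$\mu_i=\frac{\nu_i+r\,\bar\nu_{l+1}}{1+r}\quad\textrm{if }i\in V_l\textrm{ and }l<m,$$
and $\mu_i=\nu_i$ if $i$ belongs to $V_m$ or to no level.
\end{Def}

Thus a player values his or her own interval and, uniformly, the intervals of the next level. The next level is much larger, so the second part of the measure is thinly spread. It has little effect on the eigenvalues of $G$, as the next lemma shows.

\begin{Lem}\label{lem:eigen}
The eigenvalues of the Gram matrix of $\mathcal C(n,r,D)$ are at least
$$\Lambda(r,D)=\frac{(1-r/\sqrt D)^2}{(1+r)(1+r/D)} .$$
\end{Lem}

\begin{proof}
On $Y_i$ we have $f_j=\mu_j(Y_i)/\mu(Y_i)$. So by \eqref{eq:quad}
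$$x^TGx=\sum_{i=1}^n\frac{\xi_i^2}{\mu(Y_i)},\quad\textrm{where }\xi_i=\sum_jx_j\mu_j(Y_i).$$
An index $i$ which is in no level contributes $x_i^2\geq\Lambda(r,D)x_i^2$.

Set $\theta=1/(1+r)$, $\theta_l=\theta$ for $l<m$, and $\theta_m=1$. Let $y_l=(\sum_{i\in V_l}x_i^2)^{1/2}$, with the conventions $V_{-1}=\emptyset$ and $n_{-1}=y_{-1}=0$. For $i\in V_l$ we have
$$\xi_i=\theta_lx_i+\frac{\theta r}{n_l}\sum_{j\in V_{l-1}}x_j,\qquad\mu(Y_i)=\theta_l+\theta r\,\frac{n_{l-1}}{n_l}\leq\theta_l\Big(1+\frac rD\Big).$$
Seen as a constant vector indexed by $V_l$, the second term of $\xi_i$ has Euclidean norm at most $\theta r\sqrt{n_{l-1}/n_l}\;y_{l-1}\leq\theta_l\,ry_{l-1}/\sqrt D$. Hence, with $z_l=\max(y_l-ry_{l-1}/\sqrt D,\,0)$,
$$\sum_{i\in V_l}\frac{\xi_i^2}{\mu(Y_i)}\geq\frac{\theta_l^2z_l^2}{\theta_l(1+r/D)}\geq\frac{z_l^2}{(1+r)(1+r/D)} .$$
Since $0\leq y_l\leq z_l+ry_{l-1}/\sqrt D$ for $0\leq l\leq m$, the triangle inequality gives $\|z\|\geq(1-r/\sqrt D)\|y\|$. Summing over $l$, we get $x^TGx\geq\Lambda(r,D)\|x\|^2$.
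\end{proof}

The margin, on the other hand, is governed by the total mass sent to the next level, however thinly it is spread.

\begin{Lem}\label{lem:obstruction}
For every $p$, the margin of $\mathcal C(n,r,D)$ is at most $1/N$, where
$$N=1+2(r+r^2+\cdots+r^m).$$
\end{Lem}

\begin{proof}
Let $\bar\mu_l$ be the average of the $\mu_i$ over $i\in V_l$. We have $\bar\nu_l=(1+r)\bar\mu_l-r\bar\nu_{l+1}$ for $l<m$, and $\bar\nu_m=\bar\mu_m$. Therefore
\begin{equation}\label{eq:relation}
\bar\nu_0=\sum_{l=0}^m(-1)^lc_l\,\bar\mu_l,\quad\textrm{where }c_l=(1+r)r^l\textrm{ for }l<m,\textrm{ and }c_m=r^m .
\end{equation}
We have $\sum_lc_l=N$, and evaluating \eqref{eq:relation} on $X$ gives $\sum_l(-1)^lc_l=1$.

Choose $j$ with $p_j=\pmin$ and an index $j'\neq j$. For $i\in V_l$ set $k_{ij}=-(-1)^l$ and $k_{ij'}=(-1)^l$, and let all the other coefficients of $K$ be $0$. Then $K\in\mathcal K_n$. If a division has sharing matrix $P+\delta K$, then $\bar\mu_l(X_j)=p_j-(-1)^l\delta$. By \eqref{eq:relation},
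$$0\leq\bar\nu_0(X_j)=\pmin-\delta N .$$
Thus $\delta\leq\pmin/N$.
\end{proof}

\begin{Ex}
Take $r=1$ and $D=9$. The levels contain $1,9,81,\ldots$ players, and for $m=2$ relation \eqref{eq:relation} is $\bar\nu_0=2\bar\mu_0-2\bar\mu_1+\bar\mu_2$. Whatever the number of levels, the eigenvalues of $G$ are at least $\Lambda(1,9)=1/5$. Yet the margin is at most $1/(2m+1)$. As $\Lambda(1,D)\to1/2$ when $D\to\infty$, this example already locates the threshold.
\end{Ex}

\subsection{The guaranteed margin}

It remains to choose $r$ and $D$.

\begin{Thm}\label{thm:main}
The following estimates hold. The limits are taken as $n\to\infty$ and are uniform in $p$.
\begin{enumerate}
\item If $1/2<\lambda\leq1$ is fixed, then $\Delta_n(\lambda,p)\geq2\lambda-1$ and $\Delta_n(\lambda,p)\to2\lambda-1$.
\item If $s\in\RR$ is fixed and $\lambda=\frac12\big(1+s\,\frac{\log\log n}{\log n}\big)$, then
$$\Delta_n(\lambda,p)\sim\frac{s}{1-e^{-s}}\;\frac{\log\log n}{\log n},$$
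where the first factor is $1$ for $s=0$.
\item If $0<\lambda<1/2$ and $\alpha=\alpha(\lambda)$, then for all $n\geq2$ and all $p$
$$\frac{\lambda\alpha}{64}\,n^{-\alpha}\leq\Delta_n(\lambda,p)\leq16\,n^{-\alpha}.$$
\end{enumerate}
The three statements also hold with $1/\Gamma_n(\lambda)$ in place of $\Delta_n(\lambda,p)$.
\end{Thm}

\begin{proof}
By Corollary \ref{cor:reduction} we have $1/\Gamma_n(\lambda)\leq\Delta_n(\lambda,p)$. The lower bounds for $1/\Gamma_n(\lambda)$ are given by Corollary \ref{cor:above}, Theorem \ref{thm:window} and Theorem \ref{thm:below}. So we only have to prove the upper bounds for $\Delta_n(\lambda,p)$. By Lemmas \ref{lem:eigen} and \ref{lem:obstruction}, we have $\Delta_n(\lambda,p)\leq1/N$ whenever $\Lambda(r,D)\geq\lambda$.\\

For the first item, the case $\lambda=1$ is clear since margins are at most $1$. Let $\lambda<1$ and $0<r<(1-\lambda)/\lambda$. Then $r<1$ and $1/(1+r)>\lambda$, so we can fix $D\geq4$ with $\Lambda(r,D)\geq\lambda$. When $n\to\infty$ we have $m\to\infty$ and $1/N\to(1-r)/(1+r)$. This limit tends to $2\lambda-1$ when $r$ tends to $(1-\lambda)/\lambda$.\\

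For the second item, we take $n$ large and define $D$ and $r$ by
$$D=(\log n)^2,\qquad1+r=\frac1\lambda\Big(1-\frac3{\log n}\Big).$$
As $1/\log n=o(1/L)$, we have $r=1-(2s+o(1))/L$. In particular $r\to1$, and
$$\Lambda(r,D)=\lambda\;\frac{1-(2+o(1))/\log n}{1-3/\log n}\geq\lambda$$
for large $n$. Furthermore $m\sim L/2$, and $r^l=(1+o(1))e^{-2sl/L}$ uniformly for $l\leq m$. Thus
$$N\sim2L\int_0^{1/2}e^{-2sx}\,dx=\Phi(s)L .$$

For the third item, let $\beta=1-2\alpha$ and let $y>0$ be a point where the maximum in $(\star)$ is attained. The derivative vanishes at $y$:
\begin{equation}\label{eq:critical}
\beta\cosh(\beta y)\cosh y=\sinh(\beta y)\sinh y .
\end{equation}
This gives $\beta=\tanh(\beta y)\tanh y\leq\beta y$, so $y\geq1$. We set
$$D=e^{4y},\qquad r=D^\alpha=e^{2(1-\beta)y}.$$
Then $D\geq4$ and $1<r<\sqrt D$. We have $r/\sqrt D=e^{-2\beta y}$ and $r/D=e^{-2(1+\beta)y}$, hence
$$\Lambda(r,D)=\frac{\sinh^2(\beta y)}{\cosh\big((1-\beta)y\big)\cosh\big((1+\beta)y\big)}=\frac{\sinh^2(\beta y)}{\cosh^2y+\sinh^2(\beta y)}=\lambda ,$$
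where the last equality is $(\star)$. As $D^{m+1}>n/2$, we get
$$N\geq r^m=\frac{(D^{m+1})^\alpha}{r}\geq\frac{n^\alpha}{\sqrt2\,r}.$$
It remains to bound $r$. Equation \eqref{eq:critical} can be written
$$(1+\beta)\cosh\big((1-\beta)y\big)=(1-\beta)\cosh\big((1+\beta)y\big).$$
So the function $z\mapsto(\cosh z)/z$ takes the same value at $(1-\beta)y$ and at $(1+\beta)y$. This function is strictly increasing on $[6/5,\infty)$, where $z\tanh z>1$. Therefore $(1-\beta)y<6/5$, and $\sqrt2\,r<\sqrt2\,e^{12/5}<16$.
\end{proof}

\begin{Ex}
Let $\alpha=1/4$. With $x=\sinh(y/2)$, the left-hand side of $(\star)$ is the maximum of $x/(1+2x^2)$. It is equal to $1/\sqrt8$ and is attained when $\cosh y=2$. Thus $\alpha(1/9)=1/4$, and
$$\frac{n^{-1/4}}{2304}\leq\Delta_n(1/9,p)\leq16\,n^{-1/4}.$$
The cake used in the proof has $r=2+\sqrt3$ and $D=r^4\approx194$. The two bounds recalled in the introduction are $1/(9n)$ and $1/(9\sqrt n)$.
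\end{Ex}

\begin{Rem}
Corollary \ref{cor:sparse} also has the right order in $d$. For $2\leq d\leq n$, define $m$ with $d$ in place of $n$. The levels then contain at most $d$ players in total, so the matrix $K$ of Lemma \ref{lem:obstruction} has at most $d$ nonzero coefficients in each column. The proof above gives $\delta\leq16\,d^{-\alpha}\pmin$ for this matrix.
\end{Rem}

\begin{Rem}
The obstruction does not come from asking for exact values. The proof of Lemma \ref{lem:obstruction} only needs $\mu_i(X_j)\leq p_j-\delta$ on the even levels and $\mu_i(X_j)\geq p_j+\delta$ on the odd levels, for a single piece $X_j$.

It also occurs for wishes which imply envy-freeness. Take equal shares and $n\geq4$, and choose for $j$ a player who is not in an even level. Keep the coefficients $k_{ij}$ for $i\neq j$, set $k_{ii}=1$ for all $i$, and complete each row with equal coefficients so that its sum is $0$. The new matrix is in $\mathcal K_n$, it describes an envy-free division, and it still forces $\delta\leq\pmin/N$.

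On the other hand, the matrix with $k_{ii}=1$ and $k_{ij}=-1/(n-1)$ for $j\neq i$, which describes a super envy-free division, shows no threshold. Its columns have $\ell^1$ norm $2$. So by Lemma \ref{lem:CA} and Lemma \ref{lem:Q}(4), the value $\delta=\lambda\pmin/2$ is always possible.
\end{Rem}

\section*{Conclusion}

For linearly independent measures, a lower bound $\lambda$ on the eigenvalues of the Gram matrix guarantees a margin independent of the number of players if and only if $\lambda>1/2$. For every fixed $\lambda\leq1/2$, Theorem \ref{thm:main} gives the order of the loss. The worst case already occurs, up to a constant factor, for densities which are constant on $n$ intervals.

We have not treated linearly dependent measures. In that case the columns of $K$ must satisfy the linear relations between the measures, and \cite{CA} replaces $G^{-1}$ with the pseudo-inverse. It is then natural to take for $\lambda$ the smallest nonzero eigenvalue of $G$. Our upper bounds on the guaranteed margin remain valid, since the class of cakes is larger. But $G-\lambda I$ is no longer positive semidefinite, and the proofs of Section \ref{sec:existence} do not apply. This leaves the following question:\\
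\emph{If all the nonzero eigenvalues of the Gram matrix are at least $\lambda>1/2$, is the margin for these matrices $K$ bounded below independently of $n$?}

\begin{thebibliography}{DWW51}

\bibitem[AN63]{AN} J.~H. Ahlberg and E.~N. Nilson. Convergence properties of the spline fit. \emph{J. Soc. Indust. Appl. Math.}, 11:95--104, 1963.

\bibitem[Bar96a]{Bara} J.~B. Barbanel. On the possibilities for partitioning a cake. \emph{Proc. Amer. Math. Soc.}, 124(11):3443--3451, 1996.

\bibitem[Bar96b]{Barb} J.~B. Barbanel. Super envy-free cake division and independence of measures. \emph{J. Math. Anal. Appl.}, 197(1):54--60, 1996.

\bibitem[CA17]{CA} G.~Ch\`eze and L.~Amodei. How to cut a cake with a Gram matrix. arXiv:1707.02871, 2017. Statements are numbered as in the version of July 2017.

\bibitem[Ch\`e20]{Cheze} G.~Ch\`eze. Envy-free cake cutting: a polynomial number of queries with high probability. arXiv:2005.01982, 2020.

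\bibitem[DWW51]{DWW} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific J. Math.}, 1:59--74, 1951.

\bibitem[FP83]{FP} A.~Fig\`a-Talamanca and M.~A. Picardello. \emph{Harmonic analysis on free groups}. Marcel Dekker, 1983.

\bibitem[HLW12]{HLW} C.~J. Hillar, S.~Lin, and A.~Wibisono. Inverses of symmetric, diagonally dominant positive matrices and applications. arXiv:1203.6812, 2012.

\bibitem[LS93]{LS} V.~A. Liskevich and Yu.~A. Semenov. Some inequalities for sub-Markovian generators and their applications to the perturbation theory. \emph{Proc. Amer. Math. Soc.}, 119:1171--1177, 1993.

\bibitem[Nik99]{Nik} N.~Nikolski. In search of the invisible spectrum. \emph{Ann. Inst. Fourier}, 49(6):1925--1998, 1999.

\bibitem[Ohr26]{Ohr} P.~Ohrysko. Norm-controlled inversion in measure algebras. arXiv:2609.27714, 2026.

\bibitem[RW98]{RW} J.~M. Robertson and W.~A. Webb. \emph{Cake-cutting algorithms: be fair if you can}. A K Peters, 1998.

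\bibitem[Var75]{Varah} J.~M. Varah. A lower bound for the smallest singular value of a matrix. \emph{Linear Algebra Appl.}, 11:3--5, 1975.

\bibitem[Web99]{Webb} W.~A. Webb. An algorithm for super envy-free cake division. \emph{J. Math. Anal. Appl.}, 239(1):175--179, 1999.

\end{thebibliography}

\end{document}
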